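# Beyond 1 − 1/e for Monotone Softmax Utilities: Algorithms and Hardness with Adversarial or Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the ratio $1-1/e$ of Sadeghi, Raut and Fazel can be improved for the utilities in their applications. Our main case is the softmax extension $f(x)=\log\det(\operatorname{diag}(x)(L-I)+I)$ of a determinantal point process. We prove that if $f$ is monotone on the cube, splitting the spectrum of $L$ at $1$ gives a concave function between $\rho_*f$ and $f$. Here $\rho_*\in(0.6938,0.6947)$ is an explicit constant.

This yields ratio $\rho_*$ online, with $\mathcal O(\sqrt T)$ regret and constraint violation. We assume fractional actions, kernels revealed after each round, monotone convex costs, and a budget linear in $T$. The benchmark is feasible in every round or, for i.i.d. costs and expected regret, in expectation.

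Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm exceeds $3/4$, even for kernels arbitrarily close to $I$. We attain $3/4$ when the graph of $L^{-1}$ is bipartite, and approach it as $\lambda_{\min}(L)\uparrow1$. For general monotone softmax utilities, a gap between $\rho_*$ and $3/4$ remains. If $\operatorname{diag}(x)$ is replaced by $\sum_ix_iM_i\preceq I$, with $M_i\succeq0$ and $\langle M_i,I-L^{-1}\rangle\ge0$, the optimal ratio is exactly $\rho_*$.

## 1 Introduction

In online optimization with a long-term constraint, a learner repeatedly commits to an action and then observes a utility and a cost. It aims to compete with a fixed action while meeting its budget on average. Sadeghi, Raut and Fazel [1] treat monotone DR-submodular utilities and monotone convex costs, which may be adversarial or stochastic. They compare the learner with a $1-1/e$ fraction of the benchmark, because no larger fraction is efficiently attainable for that whole class of utilities.

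Their applications use much smaller classes. Joke recommendation and crowdsourcing have pairwise interactions, and welfare maximization has a log-determinant utility. Hardness for the whole class says nothing about these. We show that $1-1/e$ is not the limit for monotone log-determinants, and we prove lower bounds on what is possible in its place.

### 1.1 Related work

**Online submodular maximization.** The ratio $1-1/e$ is attained offline in [2] and online in [3, 4]. Long-term constraints are treated in [1, 5], and [5] relates first-order guarantees to sandwiching by a convex function. For curvature $c$, the optimal ratio is $1-c/e$ [6, 7]. Monotone softmax utilities can have $c=1$. To our knowledge, $1-1/e$ was the best ratio known for them over convex sets, even offline.

**Log-determinant and quadratic utilities.** The softmax extension was introduced in [8]. It is known to be concave when $L\succeq I$ or $L\preceq I$; see, for example, [9]. Concave relaxations for discrete determinant maximization give upper bounds [10] or additive guarantees on the logarithm [11]. We need a multiplicative guarantee when $L-I$ is indefinite.

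For pairwise coverage, the factor $3/4$ is classical [12], and Du [13] develops concave relaxations for DR-submodular polynomials. We therefore do not claim the positive result for quadratics as new.

| Utilities (Section 2) | Previous ratio | Ratio attained | Hard above |
|---|---|---|---|
| Monotone softmax, $\mathcal S$ | $1-1/e$ | $\rho_*$ | $3/4$ |
| $\mathcal S$ with $L\succeq I/(1+b)$, $0<b\le1$ | $1-1/e$ | $\max\{\rho_*,\frac34-\frac{b^2}8\}$ | $3/4$ |
| $\mathcal S$ with bipartite $L^{-1}$ | $1-1/e$ | $3/4$ | $3/4$ |
| General log-determinants, $\mathcal L$ | – | $\rho_*$ | $\rho_*$ |
| Monotone pairwise, $\mathcal Q$ | $3/4$ offline, cf. [12, 13] | $3/4$ | $3/4$ |

Table 1: Ratios under general monotone convex costs. Online hardness assumes $\mathrm{NP}\ne\mathrm{RP}$.

### 1.2 Contributions

We work with fractional actions and full information. Our contributions are as follows.

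- In Section 4, we construct concave surrogates that attain the ratios in Table 1. The main step reduces a determinantal inequality in any dimension to a sharp inequality in two scalars. A standard primal–dual method then gives these ratios with the static regret and violation rates of [1].
- In Section 5, we prove the last column of Table 1, both offline under packing constraints and online under one convex long-term constraint. The hard cost is a sum of squared hinge functions. We make no hardness claim for a single linear or quadratic cost on the cube.

The proofs are in the appendix.

### 1.3 Notations

We write $[T]=\{1,\dots,T\}$ and $[u]_+=\max\{u,0\}$. The order $\preceq$ is coordinatewise for vectors and is the semidefinite order for symmetric matrices. For symmetric matrices, $\langle M,A\rangle=\operatorname{tr}(MA)$. The spectral decomposition gives $K=K_+-K_-$ with $K_\pm\succeq0$ and $K_+K_-=0$. Vector norms are Euclidean, $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and logarithms are natural.

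## 2 Log-determinant and pairwise functions

A differentiable function $f$ is DR-submodular if $x\preceq y$ implies $\nabla f(x)\succeq\nabla f(y)$. For a $d\times d$ kernel $L\succ0$, put
$$K=L-I,\qquad A=I-L^{-1},\qquad F_K(Z)=\log\det(I+ZK)\quad(0\preceq Z\preceq I).$$

**The class $\mathcal L$.** Let $M_1,\dots,M_n\succeq0$ satisfy
$$\langle M_i,A\rangle\ge0\qquad\forall i\in[n].\tag{1}$$
With $Z(x)=\sum_ix_iM_i$, the utility is $f(x)=F_K(Z(x))$. Its domain is $\mathcal D=\{x\in[0,1]^n:Z(x)\preceq I\}$.

**Lemma 1.** *For every symmetric $K\succ-I$, the gradient $\nabla F_K(Z)=K(I+ZK)^{-1}$ is symmetric and non-increasing in the semidefinite order. If $K\succeq0$ or $K\preceq0$, then $F_K$ is concave. Every $f\in\mathcal L$ is monotone and DR-submodular on $\mathcal D$, with $f(0)=0$.*

**The class $\mathcal S$.** This is the case $Z(x)=\operatorname{diag}(x)$, where $\mathcal D=[0,1]^n$. Since $\partial_if(\mathbf 1)=A_{ii}$, condition (1) says exactly that the softmax extension is monotone on the cube. We use two subclasses:

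- $\mathcal S_b$ consists of the members with $L\succeq I/(1+b)$.
- $\mathcal S_{\rm bip}$ consists of the members for which the nonzero off-diagonal entries of $L^{-1}$ form a bipartite graph.

**The class $\mathcal Q$.** These are the functions $\sum_i\psi_i(x_i)-\sum_{i<j}w_{ij}x_ix_j$ that are monotone on $\mathcal D=[0,1]^n$. Here $w_{ij}=w_{ji}\ge0$, and each $\psi_i$ is concave and differentiable with $\psi_i(0)=0$.

## 3 Problem formulation

In round $t\in[T]$, the learner plays $x_t\in\mathcal X$. It then receives a description of the utility $f_t$, including its matrices, and the cost $h_t$. The total budget is $B_T=rT$, and $g_t=h_t-r$.

**Assumption 1.** $\mathcal X$ is convex and compact, has diameter at most $R$, contains $0$, and lies in the domain of every $f_t$.

**Assumption 2.** Each $f_t$ belongs to $\mathcal L$ or $\mathcal Q$, and $\|\nabla f_t(0)\|\le\beta$.

**Assumption 3.** Each $h_t$ is monotone, convex and differentiable, with $h_t(0)=0$ and $\|\nabla h_t\|\le\beta$. Also, $0<r\le G:=\beta R$.

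These assumptions give $|g_t|\le G$ on $\mathcal X$.

### 3.1 Motivating applications

**Welfare maximization.** The valuations in [1] belong to $\mathcal S$ whenever they are monotone. The experiment there uses eigenvalues in $[2,3]$, so its utilities are concave and ratio $1$ is attainable. Theorem 5 shows that allowing eigenvalues even slightly below $1$ lowers the worst-case ratio to at most $3/4$.

**Sensing.** Let $\xi\sim N(0,L)$ and $\zeta\sim N(0,I)$ be independent. Then $F_K(Z)/2$ is the entropy of $Z^{1/2}\xi+(I-Z)^{1/2}\zeta$ minus that of $\zeta$. The class $\mathcal S$ describes sensors along the coordinate axes, while $\mathcal L$ allows overlapping directions. Gaussian Markov fields on trees and square grids have bipartite $L^{-1}$.

**Recommendation and crowdsourcing.** The other two utilities in [1] belong to $\mathcal Q$ whenever they are monotone on the cube.

### 3.2 Benchmarks

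We use the static benchmarks of [1] with a general ratio $\rho$. Define
$$C_T=\sum_{t=1}^Tg_t(x_t),\qquad R_T^\rho(x)=\rho\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t).$$

In the **adversarial** setting, $x$ belongs to $\mathcal X_W$. This is the set of points of $\mathcal X$ for which $g_t(x)$ has a non-positive sum over every $W$ consecutive rounds.

In the **stochastic** setting, the utilities are fixed in advance, the costs are i.i.d., and $x\in\mathcal X$ satisfies $\mathbb E g_t(x)\le0$.

## 4 Concave surrogates for adversarial or stochastic constraints

Call $\hat f$ a *$\rho$-surrogate* of $f$ if it is concave and differentiable and satisfies, on $\mathcal D$,
$$\rho f\le\hat f\le f,\qquad 0\preceq\nabla\hat f\preceq\nabla f(0).$$
Surrogates add, so our guarantees extend to non-negative combinations of utilities.

For log-determinants, we treat the two parts of the spectrum separately:
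$$\hat F(Z)=\log\det(I+ZK_+)+\log\det(I-ZK_-).\tag{2}$$
Both terms are concave by Lemma 1. It remains to bound the interaction that (2) discards. For $0\le\theta<1$ and $\nu\ge0$, define
$$\gamma(\theta,\nu)=\log(1+\theta\nu),\qquad S(\theta,\nu)=\ell(\theta,\nu)-\log(1-\theta)-\log(1+\nu),$$
where
$$\ell(\theta,\nu)=\begin{cases}\nu,&\nu\ge1,\\[2pt] \dfrac{\nu-\theta+2\theta\nu}{1+\theta\nu},&\nu\le1.\end{cases}$$

**Lemma 2.** *Let $L\succ0$ and $0\preceq Z\preceq I$. There are $\theta_j\in[0,1)$ and $0\le\nu_j\le[1/\lambda_{\min}(L)-1]_+$, for $j\in[d]$, such that*
$$0\le F_K(Z)-\hat F(Z)\le\sum_j\gamma(\theta_j,\nu_j),\qquad \hat F(Z)-\langle Z,A\rangle\ge\sum_jS(\theta_j,\nu_j).$$

Our constant is
$$\rho_*=\inf_{0\le\theta<1,\ \nu\ge1}\ \frac{\nu-\log(1+\nu)-\log(1-\theta)}{\nu-\log(1+\nu)-\log(1-\theta)+\log(1+\theta\nu)}.\tag{3}$$

**Lemma 3.** *We have $0.6938<34/49\le\rho_*<0.6947$. For all $\theta$ and $\nu$, we have $S+\gamma\ge0$ and $\gamma\le(1-\rho_*)(S+\gamma)$. If $\nu\le1$, then also $\gamma\le(\frac14+\frac{\nu^2}8)(S+\gamma)$.*

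**Theorem 1. (Concave surrogates)** *The following functions have explicit $\rho$-surrogates:*

1. *every $f\in\mathcal L$, with $\rho=\rho_*$;*
2. *every $f\in\mathcal L$ with $L\succeq I/(1+b)$ and $0<b\le1$, with $\rho=\frac34-\frac{b^2}8$;*
3. *every $f\in\mathcal S_{\rm bip}$, with $\rho=\frac34$;*
4. *every $f\in\mathcal Q$, with $\rho=\frac34$.*

*In parts 1 and 2, the surrogate is $\hat F(Z(x))$.*

Each log-determinant surrogate requires one eigendecomposition. Offline, maximizing it over any compact convex subset of $\mathcal D$ gives a $\rho$-approximation by convex optimization.

Online, we apply a standard primal–dual method, in the style of [14, 15].

**Algorithm 1**

**Input:** $\mathcal X$, $T$, $\beta$, $R$, $r$ and $W\in[T]$.

Set $\bar\lambda=\frac Gr+3$, $\eta=\frac{R}{\beta(1+\bar\lambda)\sqrt T}$, $\mu=\frac1{G\sqrt{WT}}$, $x_1=0$ and $\lambda_1=0$.

For $t=1,\dots,T$:

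1. Play $x_t$, observe $f_t$ and $g_t$, and form $\hat f_t$ by Theorem 1.
2. Set $x_{t+1}=\mathcal P_{\mathcal X}\big(x_t+\eta(\nabla\hat f_t(x_t)-\lambda_t\nabla g_t(x_t))\big)$.
3. Set $\lambda_{t+1}=[\lambda_t+\mu g_t(x_t)]_+$.

### 4.1 Performance guarantees

Suppose Assumptions 1–3 hold and every $\hat f_t$ is a $\rho$-surrogate. One can always take $\rho=\rho_*$.

**Theorem 2. (Total constraint violation bound)** *On every input sequence, $C_T\le G\bar\lambda\sqrt{WT}$.*

**Theorem 3. (Regret bounds)** *In the adversarial setting, every $x\in\mathcal X_W$ satisfies*
$$R_T^\rho(x)\le2G(\bar\lambda+1)\sqrt{WT}.$$
*In the stochastic setting, with $W=1$, every benchmark $x$ satisfies*
$$\mathbb ER_T^\rho(x)\le2G(\bar\lambda+1)\sqrt T.$$

Thus the tuning $W=1$ serves both regimes. The dependence on $T$ and $W$ is that of [1], and the improvement is in the ratio.

## 5 How far the ratio can be improved

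A *packing polytope* has the form $P=\{x\succeq0:\langle a_j,x\rangle\le1\ \forall j\}$, with explicitly listed rational vectors $a_j\succeq0$. The next lemma turns a failure of midpoint concavity into hardness. Its proof uses the long code and the Fourier decoding of Håstad [16].

**Lemma 4.** *Let $f_0$ be monotone and Lipschitz on $\{y\in\mathbb R^2_+:y_1+y_2\le1\}$, with $f_0(1,0)=f_0(0,1)$. Let $f$ be the sum of $N$ copies of $f_0$ on disjoint pairs of variables. For every $\epsilon>0$, given a packing polytope $P$ in the domain of $f$, it is NP-hard to distinguish*
$$\max_Pf\ge Nf_0(1,0)\qquad\text{from}\qquad\max_Pf\le N\big(f_0(\tfrac12,\tfrac12)+\epsilon\big).$$

**Theorem 4. (Offline hardness)** *Fix $b>0$. Approximating the maximum over a packing polytope in $\mathcal D$ within a constant ratio $\rho$ is NP-hard:*

1. *for $\mathcal S_{\rm bip}\cap\mathcal S_b$, if $\rho>3/4$;*
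2. *for $\mathcal Q$, if $\rho>3/4$;*
3. *for $\mathcal L$, if $\rho>\rho_*$.*

**Theorem 5. (Online hardness)** *Take a class and a ratio $\rho$ as in Theorem 4, and fix $c>0$. There is a constant $r>0$ for which the following holds unless $\mathrm{NP}=\mathrm{RP}$. No randomized polynomial-time learner guarantees both*
$$\mathbb ER_T^\rho(x)\le\operatorname{poly}(n)\,T^{1-c}\quad\forall x\in\mathcal X_1,\qquad\qquad\mathbb EC_T\le\operatorname{poly}(n)\,T^{1-c}.$$
*This holds even when $\mathcal X=\mathcal D$, the parameters $d,\beta,R$ are polynomial in $n$, and the utility and cost are known and constant over time.*

Constant costs are i.i.d., and $\mathcal X_1\subseteq\mathcal X_W$. Theorem 5 therefore covers both settings and every window length.

## 6 Conclusion

For monotone softmax utilities under general monotone convex costs, the best efficient ratio lies in $[\rho_*,3/4]$, assuming $\mathrm{NP}\neq\mathrm{RP}$. It equals $3/4$ on the subclass $\mathcal S_{\rm bip}$ and $\rho_*$ on the larger class $\mathcal L$.

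We have not determined the value for $\mathcal S$ itself, and we conjecture that it is $3/4$. By Theorem 4, a proof must use more than the conditions $0\preceq Z(x)\preceq I$ and (1).

# Appendix

## A Proof of Lemma 1

The matrix $I+ZK$ has the same determinant as
$$I+Z^{1/2}KZ^{1/2}=(I-Z)+Z^{1/2}(I+K)Z^{1/2}\succ0,$$
so $F_K$ is well defined. Its gradient $\Gamma(Z)=K(I+ZK)^{-1}=(I+KZ)^{-1}K$ is symmetric. The derivative of $\Gamma$ in a direction $H\succeq0$ is $-\Gamma H\Gamma\preceq0$.

If $K=\pm J$ with $J\succeq0$, then $F_K(Z)=\log\det(I\pm J^{1/2}ZJ^{1/2})$, which is concave.

Finally, $\partial_if(x)=\langle M_i,\Gamma(Z(x))\rangle$ is non-increasing in $x$. It is at least $\langle M_i,\Gamma(I)\rangle=\langle M_i,A\rangle\ge0$. ∎

## B Proof of Lemma 2

Put
$$P=Z^{1/2}K_+Z^{1/2},\qquad N=Z^{1/2}K_-Z^{1/2},\qquad Q=(I+P)^{-1}.$$
Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $N$. Its eigenvalues satisfy $0\le m_j\le[1-\lambda_{\min}(L)]_+<1$. Define
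$$s_j=e_j^TQe_j\in(0,1],\qquad\theta_j=1-s_j,\qquad\nu_j=\frac{m_j}{1-m_j}.$$
These lie in the stated ranges.

**Step 1: the determinants.** Since $F_K(Z)=\log\det(I+P-N)$,
$$F_K(Z)-\hat F(Z)=\log\det(I-N^{1/2}QN^{1/2})-\log\det(I-N).$$
This is non-negative because $Q\preceq I$. By Hadamard's inequality in the basis $(e_j)$, it is at most
$$\sum_j\log\frac{1-m_js_j}{1-m_j}=\sum_j\log(1+\theta_j\nu_j).$$
Hadamard's inequality for $Q$ gives
$$\hat F(Z)=-\log\det Q+\log\det(I-N)\ge-\sum_j\big(\log(1-\theta_j)+\log(1+\nu_j)\big).$$

With $u_j=Z^{1/2}e_j$, we have $\langle Z,A\rangle=\sum_ju_j^TAu_j$. It therefore suffices to prove
$$-u_j^TAu_j\ge\ell(\theta_j,\nu_j).\tag{4}$$
Fix $j$ and drop the index.

**Step 2: a variational bound.** Every vector $v$ satisfies $u^TL^{-1}u\ge2u^Tv-v^TLv$. Equivalently,
$$-u^TAu\ge-\|u-v\|^2-v^TKv.$$
Let $\Pi$ be the orthogonal projection onto the range of $K_+$. For vectors $a$ and $c$, take $v=\Pi Z^{1/2}a+(I-\Pi)Z^{1/2}c$. Then
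$$-u^TAu\ge-\|\Pi Z^{1/2}(e-a)\|^2-\|(I-\Pi)Z^{1/2}(e-c)\|^2-a^TPa+c^TNc.\tag{5}$$

**Step 3: the case $\nu\ge1$.** Choose $a=0$ and $c=(1+\nu)e$. The squared norms in (5) sum to at most $\nu^2\|u\|^2\le\nu^2$. Also, $c^TNc=\nu(1+\nu)$. Hence $-u^TAu\ge\nu$, which is (4).

**Step 4: the case $\nu\le1$.** For a scalar $\xi$, choose $a=(\xi/s)Qe$ and $c=2e-a$. The squared norms in (5) sum to $\|Z^{1/2}(e-a)\|^2\le\|e-a\|^2$. Since $e^Ta=\xi$ and $N\succeq m\,ee^T$,
$$\|e-a\|^2+a^TPa=1-2\xi+\xi^2/s,\qquad c^TNc\ge m(2-\xi)^2.$$
Put
$$w=\frac1{1/s-m}=\frac{(1-\theta)(1+\nu)}{1+\theta\nu},\qquad t=\frac{\theta\nu}{1+\theta\nu}.\tag{6}$$
Then (5) gives
$$-u^TAu\ge4m-1+2(1-2m)\xi-\xi^2/w.$$
At $\xi=(1-2m)w$, the right side equals
$$w-1+4m\big(1-(1-m)w\big)=w-1+4t=\frac{\nu-\theta+2\theta\nu}{1+\theta\nu}.$$
This proves (4). ∎

## C Proof of Lemma 3

**The constant.** At $(\theta,\nu)=(25/49,5/3)$,
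$$S=\tfrac53+\log\tfrac{49}{64}\in(1.3995,1.3997),\qquad\gamma=\log\tfrac{272}{147}\in(0.6153,0.6154).$$
Thus $\rho_*<0.6947$.

For the lower bound, put $\kappa=15/34$. For fixed $\nu\ge1$, the function $\gamma-\kappa S$ is concave in $\theta$, with maximizer $\theta=\frac{\nu-\kappa}{\nu(1+\kappa)}$. The derivative of the maximum with respect to $\nu$ is
$$\frac{1+2\kappa}{1+\nu}-\frac\kappa\nu-\kappa=-\frac{\kappa(\nu-3/5)(\nu-5/3)}{\nu(1+\nu)}.$$
So the maximum over $\nu\ge1$ occurs at $(25/49,5/3)$. There $\kappa S>0.6174>\gamma$. Hence $\rho_*\ge1/(1+\kappa)=34/49$.

**The first inequality.** For $\nu\ge1$, we have $S>0$, and the inequality follows from (3).

Let $\nu\le1$, put $p=\theta\nu$, and use $w$ and $t$ from (6). Then $0\le t<1/2$ and
$$\gamma=-\log(1-t),\qquad S+\gamma=4t+\omega,\qquad\omega:=w-1-\log w\ge0.$$
Since $1-\rho_*>0.3$, it suffices to show $\gamma\le0.3(S+\gamma)$.

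If $t\le1/4$, convexity gives $\gamma\le4t\log(4/3)\le0.3\cdot4t$.

If $t\ge1/4$, then $\theta\ge p$ and $\nu\le1$ give
$$w\le\frac{2(1-p)}{1+p}=2-4t\le1.$$
As $\omega$ is decreasing in $w$ on $(0,1]$, we get $S+\gamma\ge1-\log(2-4t)$. The function $0.3(1-\log(2-4t))+\log(1-t)$ has derivative $\frac{1.4t-0.4}{(1-2t)(1-t)}$. Its minimum is therefore at $t=2/7$, where it equals
$$0.3\big(1+\log\tfrac76\big)-\log\tfrac75>0.346-0.337>0.$$

**The second inequality.** The trapezoid bound for $\int_1^{1+p}du/u$ gives $\gamma\le t(1+p/2)$. It therefore suffices to show
$$\omega\ge2t(p-\nu^2)=2t\nu(\theta-\nu).$$
This is immediate if $\theta\le\nu$. Otherwise $1-w=\frac{\theta-\nu+2p}{1+p}>0$, and the arithmetic–geometric mean inequality gives
$$\omega\ge\frac{(1-w)^2}2\ge\frac{4p(\theta-\nu)}{(1+p)^2}\ge2t(\theta-\nu)\ge2t\nu(\theta-\nu).\qquad∎$$

## D Proof of Theorem 1

**Parts 1 and 2.** Let $\hat f(x)=\hat F(Z(x))$. By Lemma 1, $\hat f$ is concave and
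$$A=\nabla\hat F(I)\preceq\nabla\hat F(Z)\preceq\nabla\hat F(0)=K.$$
Together with (1), this gives $0\preceq\nabla\hat f\preceq\nabla f(0)$.

For the stated $\rho$, Lemma 3 gives $\gamma\le\frac{1-\rho}\rho S$ at every pair $(\theta_j,\nu_j)$ from Lemma 2. In part 2 this uses $\nu_j\le b$. Since $\langle Z(x),A\rangle\ge0$,
$$0\le f(x)-\hat f(x)\le\frac{1-\rho}\rho\big(\hat f(x)-\langle Z(x),A\rangle\big)\le\frac{1-\rho}\rho\hat f(x).$$
Thus $\rho f\le\hat f\le f$.

**Part 3, when $L^{-1}$ has unit diagonal.** We use the same surrogate and only need to improve its lower bound. Write $x=(x^1,x^2)$ according to the bipartition. Then
$$A=\begin{pmatrix}0&C\\C^T&0\end{pmatrix}.$$
If $C=0$, then $f=\hat f=0$. Otherwise let $C=U\Sigma V^T$ be a compact singular value decomposition. We have $\Sigma\prec I$ because $A\prec I$.

Put $Y=I-\operatorname{diag}(x)=Y_1\oplus Y_2$ and
$$P_1=\Sigma^{1/2}U^TY_1U\Sigma^{1/2},\qquad P_2=\Sigma^{1/2}V^TY_2V\Sigma^{1/2},\qquad\bar P=\frac{P_1+P_2}2.$$
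All three matrices lie between $0$ and $\Sigma$. On that interval define $\Phi(P,P')=-\log\det(I-PP')$. This function is symmetric. It is convex and non-decreasing in each argument, since it equals $-\log\det(I-P'^{1/2}PP'^{1/2})$.

The identity $I+ZK=(I-(I-Z)A)L$ gives
$$f(x)=\log\det(I-YA)-\log\det(I-A).$$
The same identity applies to the two terms of (2), with $A_+$ and $-A_-$ in place of $A$. Here
$$A_\pm=\tfrac12\begin{pmatrix}U\\\pm V\end{pmatrix}\Sigma\begin{pmatrix}U\\\pm V\end{pmatrix}^T.$$
Consequently $\det(I-YA)=\det(I-P_1P_2)$ and $\det(I\mp YA_\pm)=\det(I\mp\bar P)$. Hence
$$f(x)=\Phi(\Sigma,\Sigma)-\Phi(P_1,P_2),\qquad\hat f(x)=\Phi(\Sigma,\Sigma)-\Phi(\bar P,\bar P).$$
Separate convexity and monotonicity give
$$\begin{aligned}4\Phi(\bar P,\bar P)&\le\Phi(P_1,P_1)+\Phi(P_2,P_2)+2\Phi(P_1,P_2)\\&\le\Phi(P_1,\Sigma)+\Phi(\Sigma,P_2)+2\Phi(P_1,P_2).\end{aligned}$$
Therefore
$$4\hat f(x)\ge f(x^1,0)+f(0,x^2)+2f(x)\ge3f(x),$$
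where the last step uses DR-submodularity and $f(0)=0$.

**Part 3, in general.** Put $q_i=(L^{-1})_{ii}\in(0,1]$ and $D=\operatorname{diag}(q)$. Write $L^{-1}=D^{1/2}L_0^{-1}D^{1/2}$, so that $L_0^{-1}$ is bipartite with unit diagonal. Let $f_0$ be the softmax extension of $L_0$.

Define $s_i=q_i+(1-q_i)x_i$ and $x_i'=x_i/s_i$. With $Z=\operatorname{diag}(x)$ and $Z'=\operatorname{diag}(x')$,
$$D^{1/2}\big(Z+(I-Z)L^{-1}\big)D^{-1/2}=\operatorname{diag}(s)\big(Z'+(I-Z')L_0^{-1}\big).$$
Taking determinants gives $f(x)=\sum_i\log(s_i/q_i)+f_0(x')$. Set
$$\hat f(x)=\sum_i\log(s_i/q_i)+\hat f_0(x').$$
Both $\log(s_i/q_i)$ and $x_i'$ are non-negative, non-decreasing and concave in $x_i$. The function $\hat f_0$ is monotone and concave. So $\hat f$ is concave and $\frac34f\le\hat f\le f$. The chain rule gives $0\preceq\nabla\hat f\preceq\nabla f(0)$.

**Part 4.** Put $\phi_i(u)=\psi_i(u)-u\sum_{j\ne i}w_{ij}$. This function is concave, with $\phi_i(0)=0$ and $\phi_i'(1)=\partial_if(\mathbf 1)\ge0$. It is thus non-negative and non-decreasing. We have
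$$f(x)=\sum_i\phi_i(x_i)+\sum_{i<j}w_{ij}(x_i+x_j-x_ix_j).$$
Obtain $\hat f$ by replacing $x_ix_j$ with $(x_i+x_j)^2/4$. Concavity, the bound $\hat f\le f$, and the gradient bounds are immediate. The pair $\{i,j\}$ contributes
$$w_{ij}\big(x_i(1-x_i)+x_j(1-x_j)+x_ix_j\big)\ge0$$
to $4\hat f-3f$. ∎

## E Proofs of Theorems 2 and 3

We bound the multiplier through regret on intervals, as in [14, 17]. Let $J$ be an interval on which $\lambda_t\le\bar\lambda$. Each $\hat f_t-\lambda_tg_t$ is concave, with gradient norm at most $\beta(1+\bar\lambda)$ on $J$. Telescoping $\|x_t-x\|^2$ gives, for all $x\in\mathcal X$,
$$\sum_{t\in J}\big(\hat f_t(x)-\hat f_t(x_t)+\lambda_tg_t(x_t)-\lambda_tg_t(x)\big)\le\frac{R^2}{2\eta}+\frac{\eta\beta^2(1+\bar\lambda)^2T}2=G(1+\bar\lambda)\sqrt T.\tag{7}$$
The dual update gives
$$\lambda_{t+1}^2-\lambda_t^2\le2\mu\lambda_tg_t(x_t)+\mu^2G^2.\tag{8}$$

**Violation.** Suppose $\lambda_{\tau+1}$ is the first multiplier above $\bar\lambda$. Let $\sigma\le\tau$ be the last index with $\lambda_\sigma\le G/r$. Apply (7) on $[\sigma,\tau]$ with $x=0$. Since $\hat f_t(0)=0$, $\hat f_t\le G$ and $g_t(0)=-r$,
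$$\sum_{t=\sigma}^\tau\lambda_tg_t(x_t)\le\sum_{t=\sigma}^\tau(G-r\lambda_t)+G(1+\bar\lambda)\sqrt T\le G+G(1+\bar\lambda)\sqrt T.$$
Using (8), $\mu G\le T^{-1/2}$ and $G/r\ge1$, we obtain
$$\lambda_{\tau+1}^2\le(G/r)^2+2\bar\lambda+5<\bar\lambda^2,$$
a contradiction. So every multiplier is at most $\bar\lambda$. As $\mu g_t(x_t)\le\lambda_{t+1}-\lambda_t$, we get $C_T\le\bar\lambda/\mu$. This is Theorem 2.

**Regret.** Summing (8) gives $\sum_t\lambda_tg_t(x_t)\ge-G\sqrt T/2$. Combining this with (7) and $\rho f_t\le\hat f_t\le f_t$ gives
$$R_T^\rho(x)\le G\big(\bar\lambda+\tfrac32\big)\sqrt T+\sum_t\lambda_tg_t(x).$$

In the stochastic setting, $\lambda_t$ is independent of $g_t$. The last sum therefore has non-positive expectation.

In the adversarial setting, divide the rounds into blocks of length $W$ and a shorter remainder. On a full block starting at $s$, we have $\lambda_s\sum_tg_t(x)\le0$ and $|\lambda_t-\lambda_s|\le\mu G(t-s)$. The block contributes at most $\mu G^2W^2/2$, and the remainder contributes at most $\bar\lambda GW$. The total is at most $G(\bar\lambda+\frac12)\sqrt{WT}$. This proves Theorem 3. ∎

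## F Proof of Lemma 4

We use the hardness of Label Cover, which follows from the PCP theorem and [18, 19].

> For every $\eta>0$, there are finite alphabets $\Sigma_U,\Sigma_V$ and an integer $\Delta$ with the following property. The input is a biregular bipartite graph $(U,V,E)$ of left degree $\Delta$, with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. It is NP-hard to distinguish inputs where some labeling satisfies every edge from inputs where none satisfies more than an $\eta$ fraction.

**Construction.** For each $v\in V$ and $\chi\in\{\pm1\}^{\Sigma_V}$, create a pair of variables $x_{v,\chi,+},x_{v,\chi,-}$ carrying one copy of $f_0$.

For $u\in U$ and $a\in\Sigma_U$, define a vector on the variables of the neighbors of $u$ by
$$z^{u,a}_{v,\chi,\pm}=\frac{1\pm\chi(\pi_{uv}(a))}2.$$
Let $P_u$ consist of the non-negative vectors dominated by a convex combination of $\frac12\mathbf 1$ and the vectors $z^{u,a}$. This is a full-dimensional, down-closed polytope of constant dimension. It therefore has a packing description computable in constant time.

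Let $P$ impose all these constraints. On $P$, each pair sums to at most $1$.

**Completeness.** Suppose a labeling satisfies every edge and gives $v$ the label $l_v$. Then $x_{v,\chi,\pm}=(1\pm\chi(l_v))/2$ lies in $P$ and has value $Nf_0(1,0)$.

**Soundness.** Let $x\in P$, and set
$$b_v(\chi)=[2x_{v,\chi,+}-1]_+-[2x_{v,\chi,-}-1]_+.$$
At most one of the two terms is nonzero, and $x_{v,\chi,\pm}\le(1\pm b_v(\chi))/2$. If $f_0$ is $\beta_0$-Lipschitz, monotonicity gives
$$f(x)/N\le f_0(\tfrac12,\tfrac12)+\beta_0\,\mathbb E_{v,\chi}|b_v(\chi)|,\tag{9}$$
where $v$ and $\chi$ are uniform.

Membership in $P_u$ provides weights $p_u(a)\ge0$, of total at most $1$, such that every neighbor $v$ satisfies
$$x_{v,\chi,\pm}\le\frac{1\pm y_{uv}(\chi)}2,\qquad y_{uv}(\chi)=\sum_ap_u(a)\chi(\pi_{uv}(a)).$$
If $b_v(\chi)>0$, then $y_{uv}(\chi)\ge b_v(\chi)$. If $b_v(\chi)<0$, then $y_{uv}(\chi)\le b_v(\chi)$. Hence $y_{uv}b_v\ge b_v^2$.

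Put $\tilde b_v(l)=\mathbb E_\chi[b_v(\chi)\chi(l)]$. Averaging over $\chi$ gives
$$\sum_ap_u(a)\tilde b_v(\pi_{uv}(a))\ge\mathbb E_\chi b_v^2.$$
The functions $\chi\mapsto\chi(l)$ are orthonormal, so $\sum_l\tilde b_v(l)^2\le1$.

Independently, give each $u$ label $a$ with probability $p_u(a)$, and each $v$ label $l$ with probability $\tilde b_v(l)^2$. Assign any remaining probability arbitrarily. By Cauchy–Schwarz, the edge $uv$ is satisfied with probability at least
$$\sum_ap_u(a)\tilde b_v(\pi_{uv}(a))^2\ge(\mathbb E_\chi b_v^2)^2\ge(\mathbb E_\chi|b_v|)^4.$$
If no labeling satisfies more than an $\eta$ fraction, regularity and Jensen's inequality give $\mathbb E_{v,\chi}|b_v|\le\eta^{1/4}$. Choose $\eta$ with $\beta_0\eta^{1/4}\le\epsilon$ and apply (9). ∎

## G Proof of Theorem 4

Each class is closed under sums on disjoint variables, using block-diagonal matrices for log-determinants. By Lemma 4, it suffices to construct $f_0$ with $f_0(1,0)=f_0(0,1)$ and with $f_0(\frac12,\frac12)/f_0(1,0)$ arbitrarily close to the claimed threshold.

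**Part 1.** Take
$$L^{-1}=\begin{pmatrix}1&c\\c&1\end{pmatrix}$$
with rational $0<c<\min\{b,1\}$. Its softmax extension belongs to $\mathcal S_{\rm bip}\cap\mathcal S_b$ and equals
$$f_0(x)=\log\frac{1-c^2(1-x_1)(1-x_2)}{1-c^2}.$$
The quotient is $1-\frac{\log(1-c^2/4)}{\log(1-c^2)}$, which tends to $3/4$ as $c\to0$.

**Part 2.** Take $f_0(x)=x_1+x_2-x_1x_2$. The quotient is $3/4$.

**Part 3.** Choose rational $\theta\in(0,1)$ and $\nu\ge1$ that nearly attain the infimum in (3). Put $k=\theta/(1-\theta)$ and $m=\nu/(1+\nu)$. Choose an integer $J>\nu$ and rational $c,s>0$ with $c^2+s^2=1$. With $v_1=(c,s)^T$ and $v_2=(c,-s)^T$, set
$$L=\operatorname{diag}\Big(1+\frac k{c^2},\ 1-m\Big)\oplus\frac{I_J}{1-\nu/J},\qquad M_i=v_iv_i^T\oplus I_J\quad(i=1,2).$$
Then $\langle M_i,A\rangle\ge-\nu s^2+\nu\ge0$, so (1) holds. The domain is the triangle $x_1+x_2\le1$.

Since $Z(\frac12,\frac12)=\operatorname{diag}(c^2,s^2)\oplus I_J$, we have
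$$\begin{aligned}f_0(\tfrac12,\tfrac12)&=\log(1+k)+\log(1-s^2m)-J\log(1-\nu/J),\\ f_0(1,0)=f_0(0,1)&=\log(1+k-s^2m)-J\log(1-\nu/J).\end{aligned}$$
As $c\to0$ and $J\to\infty$, these tend to $S(\theta,\nu)$ and $S(\theta,\nu)+\gamma(\theta,\nu)$, respectively. Their quotient can thus be made arbitrarily close to $\rho_*$. ∎

## H Proof of Theorem 5

We may assume $\rho\le1$. Choose a rational $\delta>0$ such that $\rho-4\delta$ still exceeds the threshold. Take an instance $(f,P)$ from Theorem 4 for ratio $\rho-4\delta$, and put $\mathrm{OPT}=\max_Pf$. Since $\frac12\mathbf 1\in P$, this optimum is at least a positive constant.

Run the learner with
$$\mathcal X=\mathcal D,\qquad f_t=f,\qquad h_t(x)=h(x):=\sum_j[\langle a_j,x\rangle-1]_+^2,\qquad r=\delta^2.$$
Assumptions 1–3 hold with polynomially bounded parameters. Also $P\subseteq\mathcal X_1$, because $h$ vanishes on $P$. For some $T=\operatorname{poly}(n)$, the assumed guarantees give
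$$\frac1T\sum_t\mathbb Ef(x_t)\ge(\rho-\delta)\mathrm{OPT},\qquad\frac1T\sum_t\mathbb Eh(x_t)\le4\delta^2.$$

Let $s_t=\max\{1,\max_j\langle a_j,x_t\rangle\}$ and $y_t=x_t/s_t$. Then $y_t\in P$ and $s_t\le1+\sqrt{h(x_t)}$. A DR-submodular function is concave along non-negative rays, and $f(0)=0$. Hence
$$f(x_t)\le s_tf(y_t)\le f(y_t)+\sqrt{h(x_t)}\,\mathrm{OPT}.$$
Averaging and applying Jensen's inequality gives $\mathbb E\max_tf(y_t)\ge(\rho-3\delta)\mathrm{OPT}$.

The maximum never exceeds $\mathrm{OPT}$, so it is at least $(\rho-4\delta)\mathrm{OPT}$ with probability at least $\delta$. Every $y_t$ is feasible. After a constant number of repetitions, we therefore decide the gap problem of Lemma 4 in polynomial time with one-sided error. This implies $\mathrm{NP}=\mathrm{RP}$. ∎
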